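# The limits of strong composition for junta complexity, and boosting beyond them

Claude

*Autonomous unpublished manuscript*

## Abstract

Blanc, Koch, Strassle, and Tan (FOCS 2023) proved a strong composition theorem for junta complexity and used it to boost tolerant junta testers. For balanced $f$, their theorem determines the advantage of the best junta approximator of $g\circ f$ up to a fourth power. Their booster opens a gap between the junta sizes of the Yes and No cases. We show that both losses are necessary in their framework.

For every $a\in(0,\frac12]$ we give an instance, with $g$ a Tribes function, in which the best junta has advantage $\Theta(a)$, the best approximator of composed form has advantage $\Theta(a^2)$, and their canonical approximator has advantage $\Theta(a^4)$. We then prove that their XOR booster is optimal up to constants among all boosters of the form $f\mapsto g\circ f$, for distances between $2^{-r}$ and a small constant, where $r$ is the junta size.

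Finally, we bypass the second lower bound under the uniform distribution, using an XOR lemma whose junta size does not grow with the number of copies. It turns a $q(r)$-query tolerant tester for constant distances into one that distinguishes distance $\varepsilon$ from $O(\varepsilon)$ with $O(q(O(r))/\varepsilon)$ queries and no gap in junta size. For the uniform distribution, this answers a question of Blanc et al.

## 1 Introduction

An $r$-junta is a function that depends on at most $r$ of its variables. The distance from a function to the nearest $r$-junta measures how much of its behavior a few features can explain. Estimating this distance is the problem of *tolerant junta testing* [PRR06, BCELR19, DMN19, ITW21, CP23, NP24, CPS26], whose query complexity remains open.

Blanc, Koch, Strassle, and Tan [BKST23] asked how this distance behaves under the composition
$$(g\circ f)(x)=g\big(f(x^{(1)}),\dots,f(x^{(k)})\big).$$
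They showed that it is governed by the noise stability of $g$. For balanced $f$, they also showed that a natural strategy achieves at least the fourth power of the optimal advantage: approximate each copy of $f$ as well as possible, then combine the answers. As an application, running a constant-distance tester on $\mathrm{XOR}_k\circ f$ tests $f$ at small distance. This multiplies the junta size by about $1/\varepsilon$, and it separates functions close to $r$-juntas only from functions far from $1.001r$-juntas.

They asked whether the gap in junta size can be removed, by a stronger composition theorem or by other means. They also proposed the broader goal of boosting testers to the optimal dependence on $\varepsilon$.

**This work.** We determine how far both of their results can be improved. The fourth power is tight, and no combining function gives a better booster than XOR by more than constant factors, in the range of distances stated below. The second lower bound comes from the freedom of a junta to treat different copies of $f$ differently. By removing that freedom, we obtain a uniform-distribution booster with no gap and with the optimal $O(1/\varepsilon)$ overhead.

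## 2 Our results and techniques

All distributions are uniform unless stated otherwise. The *advantage* of $h$ on $f$ is $\mathbb E[fh]$. We write $\mathrm{Adv}(f,r)$ for the largest advantage of an $r$-junta, and $\mathrm{dist}(f,r)=\frac12(1-\mathrm{Adv}(f,r))$.

### 2.1 First main result: The quartic gap is tight

**Definition 2.1.** Fix $f:\{\pm1\}^n\to\{\pm1\}$, $g:\{\pm1\}^k\to\{\pm1\}$, and a budget $R$. Below, $(r_1,\dots,r_k)$ ranges over nonnegative integers with sum $R$.

- $\mathrm{Opt}=\mathrm{Adv}(g\circ f,R)$.
- $\mathrm{Comp}$ is the largest advantage on $g\circ f$ of a *composed form* approximator $h(q_1(x^{(1)}),\dots,q_k(x^{(k)}))$, where $h$ is Boolean and $q_i$ is a Boolean $r_i$-junta.
- $\mathrm{Canon}$ is the same maximum over *canonical* approximators, in which each $q_i$ is a best $r_i$-junta approximator of $f$.
- $\mathrm{Stab}^\star$ is the largest value of the noise stability $\mathrm{Stab}_{\vec\rho}(g)=\sum_U\hat g(U)^2\prod_{i\in U}\rho_i$, where $\rho_i=\mathrm{Adv}(f,r_i)$.

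Theorem 1 of [BKST23] states that for balanced $f$,
$$(\mathrm{Stab}^\star)^2\le \mathrm{Canon}\le\mathrm{Opt}\le\sqrt{\mathrm{Stab}^\star}.\tag{1}$$
One might expect its two outer inequalities to be tight on different instances, so that $\mathrm{Canon}$ and $\mathrm{Opt}$ are closer than (1) suggests. We show that a single instance makes both tight.

> **Theorem 1.** For every $a\in(0,\frac12]$ there are a balanced $f$, a Tribes function $g$, and a budget $R$ such that
> $$\mathrm{Opt}=\Theta(a),\qquad \mathrm{Stab}^\star=\Theta(a^2),\qquad \mathrm{Comp}=\Theta(a^2),\qquad \mathrm{Canon}=\Theta(a^4),$$
> with absolute implied constants. On the other hand, $\mathrm{Comp}\ge\mathrm{Opt}^2$ for all $f$, $g$, and $R$.

For balanced $f$, the worst-case exponent is therefore exactly $4$ for canonical approximators and exactly $2$ for composed form approximators.

**Proof idea.** In our example, the variables available to a junta determine $f$ except on a rare event, on which $f$ is true with probability just under $\frac12$. The best approximator of $f$ answers "false" on this event. The canonical approximator then gains only when it sees a tribe whose members are all certainly true, which has probability $\Theta(a^4)$. The optimal junta also counts the tribes that *might* be satisfied. Each is weak evidence, but together they move the conditional mean of $g\circ f$ by $\Theta(a)$.

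### 2.2 Second main result: The limits of boosting by composition

The booster of [BKST23] is an instance of the following notion, with $g=\mathrm{XOR}_k$ and $R=kr$.

**Definition 2.2.** A pair $(g,R)$ is a *composition booster* for $(\varepsilon,\varepsilon',r,r')$ if every $f$, on any number of variables, satisfies:

- Yes: if $\mathrm{dist}(f,r)\le\varepsilon$, then $\mathrm{dist}(g\circ f,R)\le\frac14$.
- No: if $\mathrm{dist}(f,r')>\varepsilon'$, then $\mathrm{dist}(g\circ f,R)>\frac13$.

> **Theorem 2.** Let $1\le r\le r'$ and $\gamma=(r'-r+1)/r'$. Let $0<\varepsilon\le\varepsilon'$ and $2^{-r'}\le\varepsilon'\le\frac1{48}$. Every composition booster $(g,R)$ for $(\varepsilon,\varepsilon',r,r')$, with $g$ of any arity, satisfies
> $$\varepsilon'>\frac{\varepsilon}{8\gamma}\qquad\text{and}\qquad R>\frac{r}{48\gamma\varepsilon'}.$$

XOR achieves $\varepsilon'=O(\varepsilon/\gamma)$ with $R=O(r/\varepsilon)$, so it meets both bounds up to constants (Remark 7.2). With no gap in junta size, the theorem forces $\varepsilon'>r\varepsilon/8$. The same construction rules out the "optimally strong" composition theorem considered in [BKST23].

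**Corollary 2.3.** Fix $g:\{\pm1\}^k\to\{\pm1\}$ and $\varepsilon_{\rm small}\in(0,\frac12)$. Suppose that for all $f$ and $r$, $\mathrm{dist}(f,r)>\varepsilon_{\rm small}$ implies $\mathrm{dist}(g\circ f,kr)>\varepsilon_{\rm large}$. Then $\varepsilon_{\rm large}<2\varepsilon_{\rm small}$.

### 2.3 Third main result: Boosting beyond composition

To avoid Theorem 2, we let the $k$ copies of $f$ share their variables.

> **Theorem 3 (A size-preserving XOR lemma).** For all $r\ge1$ and $\delta\in(0,1)$ there is an $R=O\big((r+\log\frac1\delta)/\delta^2\big)$ with the following property. For all $n$ and $k$ there is a randomized map $f\mapsto F$ such that, for every $f:\{\pm1\}^n\to\{\pm1\}$, with probability at least $0.9$,
> $$\big|\mathrm{Adv}(F,R)-\mathrm{Adv}(f,r)^k\big|\le\delta .$$
> The function $F$ is Boolean, and each query to it is answered by $k$ non-adaptive queries to $f$.

The main feature is that $R$ does not depend on $k$. All $k$ copies of the $i$th variable are generated from one block of $O(1/\delta^2)$ bits by a random table. A rounding argument shows that reading parts of blocks is hardly better than reading $r$ whole blocks.

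Call an algorithm an *$(\varepsilon,\varepsilon')$-tester for $r$-juntas* if it distinguishes $\mathrm{dist}(f,r)\le\varepsilon$ from $\mathrm{dist}(f,r)>\varepsilon'$ with probability at least $\frac23$. The junta size is the same in both cases.

**Corollary 2.4 (Gap-free boosting).** Fix $0<\alpha<\beta<\frac12$. Suppose that for every $R$ there is a $q(R)$-query $(\alpha,\beta)$-tester for $R$-juntas. Then there is a constant $C$ such that, for all $r$ and $\varepsilon$, there is an $(\varepsilon,C\varepsilon)$-tester for $r$-juntas making $O(q(R)/\varepsilon)$ queries, where $R=O(r)$. Non-adaptivity is preserved. Any fixed $C>\frac{\ln(1-2\beta)}{\ln(1-2\alpha)}$ works for all sufficiently small $\varepsilon$.

For example, a $(\frac14,\frac13)$-tester gives an $(\varepsilon,1.6\varepsilon)$-tester for small $\varepsilon$. The factor $1/\varepsilon$ is necessary, since detecting a random $O(\varepsilon)$-fraction of corruptions to a constant function takes $\Omega(1/\varepsilon)$ queries.

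**Corollary 2.5 (New testers).** For every constant $\tau>0$ and all $r$ and $\varepsilon$, there are $(\varepsilon,(1+\tau)\varepsilon)$-testers for $r$-juntas making $2^{\tilde O(r^{1/3})}/\varepsilon$ adaptive queries, or $2^{\tilde O(\sqrt r)}/\varepsilon$ non-adaptive queries. The $\tilde O$ hides no dependence on $\varepsilon$.

## 3 Other related work

**Tolerant junta testing.** Chen, Patel, and Servedio [CPS26, Theorem 3] estimate $\mathrm{dist}(f,r)$ to within $\pm\varepsilon$ using $2^{r^{1/3}\mathrm{polylog}(r,1/\varepsilon)}$ adaptive queries. Nadimpalli and Patel [NP24, Theorem 2] do so using $\mathrm{poly}(r,1/\varepsilon)\cdot2^{\tilde O(\sqrt{r\log(1/\varepsilon)})}$ non-adaptive queries. Corollary 2.5 calls these algorithms only at constant accuracy, which removes $\varepsilon$ from the exponent. For non-adaptive additive estimation this is impossible, by the lower bound in [NP24]. To our knowledge, linear dependence on $1/\varepsilon$ at a constant distance ratio and with no size gap was previously known only at cost $2^{O(r)}/\varepsilon$, with ratio $16$ [BCELR19].

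**Soft juntas.** Blanc, Hayderi, Koch, and Tan [BHKT24] study approximators that pay a fractional price for noisy access to a variable. They round these to ordinary juntas at the cost of constant factors in size and error. Our Lemma 8.1 also rounds a fractional allocation. It loses nothing in size, because each unread bit halves the contribution of its block.

**Borrowed ideas.** Tribes is due to Ben-Or and Linial [BL85]. Our proof that $\mathrm{Comp}\ge\mathrm{Opt}^2$ uses posterior sampling, as in the nearest neighbor bound of Cover and Hart [CH67]. XOR lemmas with correlated inputs are well known for circuits [IW97]. Lemma 8.2 combines the seed sampling idea of Newman [New91] with the use of low-degree influences in junta testing [DMN19, ITW21].

## 4 Discussion and future work

Our lower bounds hold under the uniform distribution, so they also limit statements about all distributions. Theorem 3, however, uses uniformity essentially, and we do not know a distribution-free analogue. It would also be interesting to find size-preserving XOR lemmas for other measures, such as decision tree depth. Each would give a booster with $O(1/\varepsilon)$ overhead by the proof of Corollary 2.4.

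## 5 Preliminaries

We identify $+1$ with "true" and write $\mathrm{Par}$ for the product of a string's bits. For a set $A$ of variables, $\mathbb E_Af=\sum_{U\subseteq A}\hat f(U)\chi_U$ is the conditional expectation of $f$ given those variables, and $\mathrm{Adv}(f,A)$ is the best advantage of a function of them.

The best predictor of $f$ from any observation is the sign of its conditional expectation. In particular,
$$\mathrm{Adv}(f,A)=\|\mathbb E_Af\|_1 .$$
We also use the identity $\|\mathbb E_Af\|_2^2=\mathbb E[f(x)f(x')]$, where $x'$ agrees with $x$ on $A$ and is independent elsewhere. See [O'D14] for background.

## 6 The quartic gap is tight

### 6.1 Composed form approximators lose at most a square

**Proposition 6.1.** $\mathrm{Comp}\ge\mathrm{Opt}^2$ for all $f$, $g$, and $R$.

*Proof.* Suppose an optimal junta reads the set $S_i$ in block $i$, and let $\nu_i=(\mathbb E_{S_i}f)(x^{(i)})$. Extend $g$ multilinearly. The blocks are independent, so the conditional expectation of $g\circ f$ given the variables read is $g(\nu)$. Thus $\mathrm{Opt}=\mathbb E|g(\nu)|$.

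Draw independent uniform thresholds $\tau_i\in[-1,1]$ and set $q_i=\mathrm{sign}(\nu_i-\tau_i)$. For each input, $g(q_1,\dots,q_k)$ has mean $g(\nu)$ over the thresholds. Its expected advantage is therefore $\mathbb E[g(\nu)^2]\ge\mathrm{Opt}^2$, and some choice of thresholds does at least as well. ∎

### 6.2 The construction

Fix $a$ and let $t=4\ln(1/a)$. Fix a power of two $L\ge\max(t,4)$, and let $\theta=\frac12-\frac1L$. For a large integer $m$, set
$$\eta=\frac{\theta L}{2^{m-1}},\qquad d=\lfloor t/\eta\rfloor,\qquad s=\lfloor2^d\ln2\rfloor,\qquad k=sd,\qquad R=km.$$
All limits in this section are as $m\to\infty$ with $a$ fixed. Thus $\eta\to0$, $d\eta\to t$, and $s2^{-d}\to\ln 2$.

**The outer function.** Let $g$ be the OR of $s$ disjoint ANDs, called tribes, each of width $d$.

**The inner function.** Define $w:\{\pm1\}^m\to\{0,\theta,1\}$ as follows. Start with the indicator of $\mathrm{Par}(u)=1$. Choose $\theta L$ points of value $1$ and $(1-\theta)L$ points of value $0$, and change their values to $\theta$. Then $\Pr[w=1]=\frac{1-\eta}2$ and $\Pr[w=\theta]=\frac{\eta}{2\theta}$, so
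$$2\,\mathbb E[w^\ell]=1-\eta(1-\theta^{\ell-1})\qquad(\ell=1,2,3).\tag{2}$$

The function $f(u,z)$ has $\log_2L$ further groups of $R+1$ variables each, collected in $z$. The parities of the groups encode a uniform number in $\{1,\dots,L\}$, and $f$ is true exactly when this number is at most $Lw(u)$. By (2), $f$ is balanced. Any $R$ variables miss a member of every group, so
$$\Pr[f\text{ is true}\mid u\text{ and any fixed set of at most }R\text{ variables}]=w(u).\tag{3}$$

### 6.3 Predicting Tribes from independent observations

Suppose we observe some function of each block. Let $p_i$ be the conditional probability that $f(x^{(i)})$ is true given the $i$th observation. The $p_i$ are independent and have mean $\frac12$.

Let $W_j$ be the product of the $p_i$ in tribe $j$. The conditional probability that $g\circ f$ is false is $P=\prod_j(1-W_j)$, and $\mathbb EP=(1-2^{-d})^s\to\frac12$. With $X=P-\mathbb EP$, the best advantage obtainable from the observations is
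$$\mathbb E|2P-1|=2\,\mathbb E|X|+o(1),\tag{4}$$
uniformly over the choice of observations.

**Lemma 6.2.**

(a) Suppose $W_j=A_j+B_j$, where $A_j,B_j\ge0$ depend only on tribe $j$. Then $\mathbb E|X|\le2\sum_j\mathbb EA_j+\big(\sum_j\mathbb EB_j^2\big)^{1/2}$.

(b) $\mathbb E|X|^3\le3\big(\sum_j\mathbb EW_j^2\big)^{3/2}+2\sum_j\mathbb EW_j^3$.

(c) If the $p_i$ are identically distributed and $(2\,\mathbb Ep_i^2)^d\to\Lambda$, then $\mathbb EX^2\to(2^\Lambda-1)/4$.

*Proof.* Revealing the tribes in order writes $X$ as a sum of martingale differences
$$D_j=-c_j(W_j-\mathbb EW_j),\qquad c_j=(1-2^{-d})^{s-j}\prod_{j'<j}(1-W_{j'})\in[0,1],$$
where $c_j$ depends only on earlier tribes.

For (a), split each $D_j$ into its $A$-part and its $B$-part. Bound the sum of the $A$-parts by the triangle inequality. The $B$-parts are orthogonal, so their sum has second moment at most $\sum_j\mathbb EB_j^2$.

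For (b), the second derivative of $|x|^3$ is $6$-Lipschitz, so Taylor's theorem gives
$$|x+y|^3\le|x|^3+3x|x|y+3|x|y^2+|y|^3 .$$
Apply this with $x=D_1+\dots+D_{j-1}$ and $y=D_j$, and take expectations. The term linear in $y$ vanishes. By orthogonality $\mathbb E|x|\le(\sum_{j'}\mathbb EW_{j'}^2)^{1/2}$, and the conditional second moment of $D_j$ is at most $\mathbb EW_j^2$. Also $\mathbb E|D_j|^3\le\mathbb EW_j^3+(\mathbb EW_j)^3\le2\,\mathbb EW_j^3$. Summing over $j$ proves (b).

For (c), we have $\mathbb EP^2=\big(1-2\cdot2^{-d}+2^{-d}(2\,\mathbb Ep_i^2)^d\big)^s\to2^\Lambda/4$. ∎

### 6.4 Proof of Theorem 1

**The noise stability.** By (3), $\mathrm{Adv}(f,r)\le\mathbb E|2w-1|=1-\eta$ for all $r\le R$, with equality when $r\ge m$. Noise stability is monotone in each $\rho_i$, so the equal partition is optimal and $\mathrm{Stab}^\star=\mathrm{Stab}_{(1-\eta,\dots,1-\eta)}(g)$.

Two $(1-\eta)$-correlated inputs both falsify $g$ with probability
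$$\big(1-2\cdot2^{-d}+2^{-d}(1-\eta/2)^d\big)^s\to2^{a^2}/4 .$$
Each falsifies it with probability tending to $\frac12$. Hence $\mathrm{Stab}^\star\to2^{a^2}-1=\Theta(a^2)$.

**The optimal junta.** Observe $u$ in every block, which uses exactly $R$ variables. Then $p_i=w(u^{(i)})$, and (2) gives
$$(2\,\mathbb Ew^2)^d\to e^{-t(1-\theta)}\in[a^2/e,\,a^2],\qquad (2\,\mathbb Ew^3)^d\to e^{-t(1-\theta^2)}\le a^3 .$$
Since $s2^{-d}\le\ln2<1$, for large $m$ we have $\sum_j\mathbb EW_j^2\le a^2$ and $\sum_j\mathbb EW_j^3\le a^3$. Lemma 6.2(b) gives $\mathbb E|X|^3\le5a^3$. Since $2^\Lambda-1\ge\Lambda\ln2$ and $\frac{\ln2}{4e}>\frac1{16}$, Lemma 6.2(c) gives $\mathbb EX^2\ge a^2/16$. By Cauchy–Schwarz,
$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^2}{\mathbb E|X|^3}\ge\frac a{1280}.$$
By (4), $\mathrm{Opt}=\Omega(a)$.

**Canonical approximators.** Fix a partition of $R$ and best approximators $q_i$, and take the $q_i$ as the observations. Call block $i$ *strong* if $r_i\ge m$, and *weak* otherwise.

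In a strong block, (3) and $\theta<\frac12$ show that the best approximator is unique: it is true exactly when $w=1$. So $p_i=1$ with probability $\frac{1-\eta}2$, and $p_i=\frac\eta{1+\eta}$ otherwise. This gives
$$2\,\mathbb Ep_i^2=\frac1{1+\eta}\le1-\eta+\eta^2.\tag{5}$$

In a weak block, $q_i$ ignores a coordinate of $u$ and is therefore independent of $\mathrm{Par}(u)$. By (3), $p_i-\frac12=\mathbb E\big[w-\mathbf 1[\mathrm{Par}(u)=1]\mid q_i\big]$, which has second moment at most $L2^{-m}$. So $2\,\mathbb Ep_i^2\le\frac34$ for large $m$.

Now consider a tribe $j$ with $b$ weak blocks.

- If $b>\sqrt d$, take $A_j=0$ and $B_j=W_j$. Then $2^d\,\mathbb EB_j^2\le(3/4)^{\sqrt d}$.
- If $b\le\sqrt d$, let $A_j=W_j$ when all strong blocks of the tribe have $p_i=1$, and $A_j=0$ otherwise. Let $B_j=W_j-A_j$. Then $2^d\,\mathbb EA_j=(1-\eta)^{d-b}\le a^4+o(1)$, and by (5),
$$2^d\,\mathbb EB_j^2\le(1+\eta)^{-(d-b)}-(1-\eta)^{d-b}\le d\eta^2=o(1).$$

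Lemma 6.2(a) gives $\mathbb E|X|\le(2\ln2)a^4+o(1)$, uniformly over all our choices. Hence $\mathrm{Canon}\le3a^4$ for large $m$.

**Composed form approximators.** Fix $h$ and $q_1,\dots,q_k$. By (3), $q_i$ and $f$ are conditionally independent given $w$. The advantage therefore depends on $q_i$ only through the three numbers $\Pr[q_i=1\mid w=v]$ for $v\in\{0,\theta,1\}$. It is affine in this triple when the other blocks are fixed. Moving the triples to vertices of $[0,1]^3$ one at a time, without decreasing the advantage, we may assume that every $q_i$ is a function of $w$. There are three cases.

- If $q_i$ separates $\{1\}$ from $\{0,\theta\}$, then $2\,\mathbb Ep_i^2=\frac1{1+\eta}$ by (5).
- If it separates $\{0\}$ from $\{\theta,1\}$, then $2\,\mathbb Ep_i^2=\frac1{2\Pr[w>0]}=\frac1{1-\eta+\eta/\theta}\le\frac1{1+\eta}$.
- Otherwise it takes one value with probability $1-o(1)$, and $2\,\mathbb Ep_i^2=\frac12+o(1)$.

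So for large $m$, $\sum_j\mathbb EW_j^2\le(\ln2)(1+\eta)^{-d}\to(\ln2)a^4$. Lemma 6.2(a) with $A_j=0$ gives $\mathrm{Comp}\le2a^2$ for large $m$.

**Conclusion.** Fix $m$ large enough for all of these estimates. Since $\mathrm{Stab}^\star=\Theta(a^2)$, (1) gives $\mathrm{Opt}=O(a)$ and $\mathrm{Canon}=\Omega(a^4)$. Proposition 6.1 gives $\mathrm{Comp}=\Omega(a^2)$ and the last assertion of the theorem. ∎

## 7 The limits of boosting by composition

### 7.1 The No instance

We use a function that can be approximated with one variable and computed exactly with $r'+1$.

**Lemma 7.1.** Let $1\le b\le r'$ and $p=2^{-b}$. There is a balanced function $f_{\rm no}(x_0,\dots,x_{r'})$ with $\mathrm{dist}(f_{\rm no},r')\ge p$ such that the event $x_0\ne f_{\rm no}(x)$ has probability $p$ and is independent of $f_{\rm no}(x)$.

*Proof.* Split $x_1,\dots,x_{r'}$ into $b$ nonempty groups. Let $f_{\rm no}=-x_0$ if every group has parity $-1$, and $f_{\rm no}=x_0$ otherwise. Balance and independence hold because $x_0$ is uniform. Flipping any one variable changes $f_{\rm no}$ with probability at least $2p$, so a function that ignores a variable has error at least $p$. ∎

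*Proof of Corollary 2.3.* Choose $p=2^{-b}\in(\varepsilon_{\rm small},2\varepsilon_{\rm small}]$ and $r=r'\ge\max(k,b)$. Then $\mathrm{dist}(f_{\rm no},r)>\varepsilon_{\rm small}$. Read $k-1$ blocks of $g\circ f_{\rm no}$ entirely, and only $x_0$ in the last. This uses $(k-1)(r+1)+1\le kr$ variables and has error at most $p$. ∎

### 7.2 Proof of Theorem 2

Choose powers of two $\varepsilon_0\in(\varepsilon/2,\varepsilon]$ and $p\in(\varepsilon',2\varepsilon']$. Since $\varepsilon'\ge2^{-r'}$, Lemma 7.1 applies with this $p$. The No condition then says that every $R$-junta has error more than $\frac13$ on $g\circ f_{\rm no}$. We build such juntas from the one promised by the Yes condition.

**The Yes instance.** Let $f_{\rm yes}(x,z)=\mathrm{Par}(x_1,\dots,x_r)\,\xi(z)$. Here $z$ consists of $\log_2(1/\varepsilon_0)$ groups of $R+1$ variables, and the sign $\xi(z)$ is $-1$ exactly when every group has parity $-1$. Then $\mathrm{dist}(f_{\rm yes},r)\le\varepsilon$, so some $R$-junta has error at most $\frac14$ on $g\circ f_{\rm yes}$.

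Let $T$ be the set of blocks in which this junta reads all of $x_1,\dots,x_r$, and let $N=|T|\le R/r$. Write $y_i$ for the value of $f_{\rm yes}$ in block $i$. If $i\notin T$, then $y_i$ is independent of the bits read. If $i\in T$, its conditional law depends only on $v_i=\mathrm{Par}(x^{(i)})$. The optimal predictor from the bits read is thus a function $h$ of $v=(v_i)_{i\in T}$, and
$$\Pr[h(v)\ne g(y)]\le\tfrac14.\tag{6}$$
In (6), $y$ is uniform and each $v_i$ is $y_i$ flipped independently with probability $\varepsilon_0$.

**Juntas for the No instance.** From now on let $y_i=f_{\rm no}(x^{(i)})$, so that $y$ is again uniform. For $Q\subseteq T$, define $v^Q_i=x_0^{(i)}$ for $i\in Q$, and $v_i^Q=y_i$ for $i\in T\setminus Q$. If $|Q|\ge\gamma N$, the number of variables on which $v^Q$ depends is at most
$$N+r'(1-\gamma)N=Nr\le R .$$

**The bound on $R$.** Fix $Q$ of size $\lceil\gamma N\rceil$. Flip each coordinate of $v^Q$ independently with probability $\varepsilon_0$ and apply $h$. By (6) and a union bound, the error is at most $\frac14+p(\gamma N+1)$. Fixing the flips gives an $R$-junta with no larger error. Therefore
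$$\gamma N+1>\frac1{12p}\ge\frac1{24\varepsilon'}\ge1+\frac1{48\varepsilon'},$$
and $R\ge rN>r/(48\gamma\varepsilon')$.

**The bound on $\varepsilon'$.** Let $\pi=\varepsilon_0/p<1$, and suppose that $\pi\ge2\gamma$. Put each $i\in T$ into $Q$ independently with probability $\pi$. Averaged over $Q$, the pair $(y,v^Q)$ has exactly the law of $(y,v)$ in (6). So $h(v^Q)$ has expected error at most $\frac14$.

If $|Q|<\lceil\gamma N\rceil$, enlarge $Q$ to a set $Q'\subseteq T$ of that size. Otherwise let $Q'=Q$. We use the inequality $(x-\lambda)_+\le x^2/(4\lambda)$ with $x=\pi N-|Q|$ and $\lambda=\pi N/2$, which is positive by the preceding paragraph. It gives
$$\mathbb E|Q'\setminus Q|\le1+\mathbb E\Big(\frac{\pi N}2-|Q|\Big)_+\le1+\frac{\mathrm{Var}\,|Q|}{2\pi N}\le\frac32 .$$
Each added block increases the error by at most $p$. Thus $h(v^{Q'})$ is always an $R$-junta, and its expected error is at most $\frac14+3\varepsilon'<\frac13$. This is a contradiction. Hence $\pi<2\gamma$, and $\varepsilon/2<\varepsilon_0<2\gamma p\le4\gamma\varepsilon'$. ∎

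**Remark 7.2 (Tightness).** The argument of [BKST23] gives matching parameters for all $r\le r'$ and $\varepsilon\le\frac14$. Take $g=\mathrm{XOR}_k$ with $k=\lfloor1/(4\varepsilon)\rfloor$, and $R=kr$. The Yes condition follows from a union bound. Any $R$-junta reads at most $r'$ variables in at least $k\frac{r'+1-r}{r'+1}\ge\gamma k/2$ blocks. For XOR, the best advantage on a set of variables is the product of the best advantages in the blocks. In the No case it is therefore at most $e^{-\varepsilon'\gamma k}$, which is below $\frac13$ for some $\varepsilon'=O(\varepsilon/\gamma)$.

## 8 Boosting beyond composition

### 8.1 Tying the copies together

Let $c$ be a positive integer. A *seed* $\varphi=(\varphi_1,\dots,\varphi_n)$ consists of independent, uniformly random tables $\varphi_i:\{\pm1\}^c\to\{\pm1\}^k$. For a real function $\Psi$ of a $k\times n$ sign matrix, define a function of $n$ blocks of $c$ bits by
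$$\Psi_\varphi(y_1,\dots,y_n)=\Psi\big(\text{the matrix with columns }\varphi_1(y_1),\dots,\varphi_n(y_n)\big).$$
For each fixed $y$, this matrix is uniform over the choice of $\varphi$. Let $\Phi$ map a matrix to the product of the values of $f$ on its $k$ rows.

**Lemma 8.1.** For every fixed set $A$ of at most $cr$ variables,
$$\mathbb E_\varphi\,\mathrm{Adv}(\Phi_\varphi,A)\le\mathrm{Adv}(f,r)^k+\frac1{\sqrt{2c}} .$$

*Proof.* Let $d_i$ be the number of bits of block $i$ outside $A$, and let $d(U)=\sum_{i\in U}d_i$ for $U\subseteq[n]$. Let $\omega(U)$ be the total squared Fourier weight of $\Phi$ on characters that involve exactly the columns in $U$. Then $\sum_U\omega(U)=1$.

Fix $S\subseteq[n]$ with $|S|\le r$. Let $\Gamma$ be the conditional expectation of $\Phi$ given the columns in $S$, and let $\Psi=\Phi-\Gamma$. Then
$$\mathrm{Adv}(\Phi_\varphi,A)\le\|\Gamma_\varphi\|_1+\|\mathbb E_A\Psi_\varphi\|_2 .\tag{7}$$
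The function $\Gamma$ is the product of the values of $\mathbb E_Sf$ on the rows. So the first term has expectation $\|\mathbb E_Sf\|_1^k\le\mathrm{Adv}(f,r)^k$.

For the second term, let $y'$ agree with $y$ on $A$ and be independent elsewhere. Let $K=\{i:y_i=y_i'\}$, so that $\Pr[U\subseteq K]=2^{-d(U)}$. For fixed $y$ and $y'$, the two random matrices agree on the columns in $K$ and are independent elsewhere. Hence
$$\mathbb E_\varphi\|\mathbb E_A\Psi_\varphi\|_2^2=\mathbb E[\Psi_\varphi(y)\Psi_\varphi(y')]=\sum_{U\not\subseteq S}\omega(U)\,2^{-d(U)}.\tag{8}$$

It remains to choose $S$. The vector $(1-d_i/c)_{i\in[n]}$ lies in the polytope $\{x\in[0,1]^n:\sum_ix_i\le r\}$, whose vertices are integral. So there is a random set $S$, always of size at most $r$, with $\Pr[i\notin S]=d_i/c$. By a union bound, $\Pr[U\not\subseteq S]\le d(U)/c$.

Since $j2^{-j}\le\frac12$ for all integers $j\ge0$, the mean of (8) over $S$ is at most $\frac1{2c}$. Fix an $S$ for which (8) is at most $\frac1{2c}$, take expectations in (7), and apply Jensen's inequality. ∎

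### 8.2 A few seeds suffice for all sets

Lemma 8.1 fixes $A$ before the seed, whereas a junta may choose $A$ after it. The next lemma reverses the order with a number of seeds that does not depend on $n$ or $k$.

**Lemma 8.2.** Let $D\ge1$ be an integer and $\sigma\in(0,1)$. Let $G$ be a random Boolean function with $\mathbb E\,\mathrm{Adv}(G,A)\le v$ whenever $|A|\le D$. Take $M\ge1600D^2/\sigma^4$ independent copies $G_1,\dots,G_M$. With probability at least $0.95$, every $A$ with $|A|\le D$ satisfies
$$\frac1M\sum_{j=1}^M\mathrm{Adv}(G_j,A)\le v+\sigma .$$

*Proof.* Let $I_i(G)=\sum_{U\ni i,\,|U|\le D}\hat G(U)^2$. These numbers lie in $[0,1]$ and sum to at most $D$. Put
$$\mu_i=\mathbb E\,I_i(G),\qquad \bar\mu_i=\frac1M\sum_jI_i(G_j),\qquad H=\{i:\mu_i\ge1/M\}.$$
The set $H$ is not random, and $|H|\le DM$.

*Variables outside $H$.* For $i\notin H$ we have $\mathbb E\bar\mu_i^2\le\mu_i^2+\mu_i/M\le2\mu_i/M$. By Markov's inequality, $\sum_{i\notin H}\bar\mu_i^2\le100D/M$ with probability at least $0.98$. On this event, Cauchy–Schwarz gives $\sum_{i\in A\setminus H}\bar\mu_i\le\sigma^2/4$ whenever $|A|\le D$. For such $A$,
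$$\mathrm{Adv}(G_j,A)-\mathrm{Adv}(G_j,A\cap H)\le\|\mathbb E_AG_j-\mathbb E_{A\cap H}G_j\|_2\le\Big(\sum_{i\in A\setminus H}I_i(G_j)\Big)^{1/2}.$$
By concavity, the average of the right side over $j$ is at most $\sigma/2$.

*Variables inside $H$.* The number of subsets of $H$ of size at most $D$ is at most $(DM+1)^D\le M^{2D}\le e^{2D\sqrt M}$. By Hoeffding's inequality, each has average advantage above $v+\sigma/2$ with probability at most $e^{-M\sigma^2/2}\le e^{-20D\sqrt M}$. A union bound completes the proof. ∎

### 8.3 Proof of Theorem 3

Let $c$ be the least odd integer that is at least $2/\delta^2$. Let $M=2^\ell$ be the least power of two allowed by Lemma 8.2 with $D=cr$ and $\sigma=\delta/2$. Set
$$R=c(r+\ell)=O\big((r+\log\tfrac1\delta)/\delta^2\big).$$

Draw $M$ independent seeds, indexed by $\{\pm1\}^\ell$. Introduce $c\ell$ *selector* variables $z$, in $\ell$ groups of size $c$. Let $\varphi(z)$ be the seed indexed by the majorities of the groups. This index is uniform when $z$ is uniform. Define
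$$F(z,y)=\mathrm{Par}(z)\cdot\Phi_{\varphi(z)}(y).$$
Evaluating $F$ takes $k$ non-adaptive queries to $f$. The factor $\mathrm{Par}(z)$ will force a good junta to read every selector variable.

**Lower bound on advantage.** Let $\tilde f$ be a best $r$-junta approximator of $f$, and build $\tilde F$ from $\tilde f$ with the same seeds. It depends only on $z$ and on at most $r$ blocks, so it is an $R$-junta. Its advantage on $F$ is an average of $M$ independent variables in $[-1,1]$, one for each seed, each of mean $\mathrm{Adv}(f,r)^k$. By Hoeffding's inequality, this average is at least $\mathrm{Adv}(f,r)^k-\delta$ except with probability $e^{-M\delta^2/2}<0.05$.

**Upper bound on advantage.** Since $1/\sqrt{2c}\le\delta/2$, Lemmas 8.1 and 8.2 show that, with probability at least $0.95$,
$$\mathbb E_z\,\mathrm{Adv}(\Phi_{\varphi(z)},A)\le\mathrm{Adv}(f,r)^k+\delta\qquad\text{whenever }|A|\le cr.\tag{9}$$
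Consider any $R$-junta. If it reads every selector variable, then it reads at most $cr$ other variables, and (9) bounds its advantage.

Otherwise it ignores some $z_i$. Flipping $z_i$ negates $F$ unless $z_i$ is pivotal for the majority of its group. The junta's advantage is therefore at most the probability that $z_i$ is pivotal, which is
$$\binom{c-1}{(c-1)/2}2^{-(c-1)}\le\frac1{\sqrt c}\le\delta .$$
This completes the proof. ∎

### 8.4 Implications for junta testing

In both proofs below, we first reduce the failure probability of the given algorithm to $0.1$ by a constant number of repetitions. Together with Theorem 3, the overall success probability is then at least $0.8$.

*Proof of Corollary 2.4.* Fix $C>\frac{\ln(1-2\beta)}{\ln(1-2\alpha)}$. There are constants $\kappa,\delta>0$ such that
$$e^{-2\kappa}>1-2\alpha+\delta\qquad\text{and}\qquad e^{-2C\kappa}<1-2\beta-\delta .$$
Apply Theorem 3 with $k=\lceil\kappa/\varepsilon\rceil$, and run the given tester on $F$ with junta size $R=O(r)$. This makes $O(q(R)/\varepsilon)$ queries to $f$, and they are non-adaptive if the tester is. For $\varepsilon$ below some constant $\varepsilon_1$, the guarantee of Theorem 3 gives:

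- Yes: $\mathrm{Adv}(F,R)\ge(1-2\varepsilon)^k-\delta\ge1-2\alpha$.
- No: $\mathrm{Adv}(F,R)\le(1-2C\varepsilon)^k+\delta<1-2\beta$.

To cover all $\varepsilon$, replace $C$ by $\max(C,\frac1{2\varepsilon_1})$. The No case is then empty when $\varepsilon\ge\varepsilon_1$. ∎

*Proof of Corollary 2.5.* We may assume $(1+\tau)\varepsilon<\frac12$, since otherwise the No case is empty. Let $k=\lceil1/\varepsilon\rceil$ and $B=(1-2\varepsilon)^k$. Then $B$ is at least a positive constant depending only on $\tau$.

In the Yes case, $\mathrm{Adv}(f,r)^k\ge B$. In the No case, the inequality $1-2(1+\tau)\varepsilon\le(1-2\varepsilon)(1-2\tau\varepsilon)$ gives $\mathrm{Adv}(f,r)^k\le e^{-2\tau}B$. Apply Theorem 3 with $\delta=(1-e^{-2\tau})B/5$, so that $R=O_\tau(r)$. An estimate of $\mathrm{Adv}(F,R)$ to within $\pm\delta$ then separates the two cases.

By the results quoted in Section 3, such an estimate takes $2^{\tilde O(r^{1/3})}$ adaptive queries to $F$ [CPS26], or $2^{\tilde O(\sqrt r)}$ non-adaptive ones [NP24]. Each costs $k=O(1/\varepsilon)$ queries to $f$. ∎
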